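# Learning Competitive Equilibria with Polynomially Many Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a competitive equilibrium (CE) of a noisy combinatorial market can be approximated using polynomially many value queries. Suppose there are $n$ buyers whose expected valuations are monotone, lie in $[0,1]$, and have submodularity ratio at least $\gamma$. We show that the threshold for the worst buyer's utility loss is exactly $(1-1/n)^{\max\{1,\gamma n\}}$. Any larger constant is achievable with polynomially many noisy queries, and any smaller constant requires exponentially many, even without noise. One price per good suffices to reach $e^{-\gamma}$, the limit of the threshold as $n$ grows. In particular, every submodular market has market-clearing item prices at which no buyer loses more than $1/e$, where earlier relaxations of equilibrium give $1/2$. This requires giving up efficiency: with item prices, the welfare-maximizing allocation has worst-case loss exactly $1/2$ when $\gamma=1$, and $1$ whenever $\gamma<1$.

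## 1 Introduction

In a combinatorial market, indivisible goods are sold to buyers who value them in bundles. A competitive equilibrium (CE) is an allocation, together with prices, that neither the buyers nor the seller wish to change. In an $\varepsilon$-CE the seller is still exactly optimizing, but each buyer may fall $\varepsilon$ short of its best utility.

Areyan Viqueira, Cousins, and Greenwald [1] study how to learn an $\varepsilon$-CE when buyers can report only noisy values. Their pruning algorithm stops sampling a buyer–bundle pair once the pair provably belongs to no welfare-maximizing allocation. Before it prunes anything, however, it samples every pair, and with $n$ buyers and $m$ goods there are $n2^m$ of them. We ask what can be done without this first pass: *what is the smallest $\varepsilon$ for which an $\varepsilon$-CE can be learned from polynomially many noisy value queries?*

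The answer depends on how strongly goods complement one another. We measure this by the submodularity ratio $\gamma\in[0,1]$ of the expected valuations. The case $\gamma=0$ allows all monotone valuations. The case $\gamma=1$ consists of the submodular ones, which include all expectations of random unit-demand or gross-substitutes valuations. For values in $[0,1]$, we prove (Theorem 5) that the threshold is

$$\rho_n=\Big(1-\frac1n\Big)^{\max\{1,\ \gamma n\}}.$$

This is $1/4$ for two submodular buyers, tends to $1/e$ for many, and is $1-1/n$ for arbitrary monotone valuations.

Like the theory in [1], this result allows personalized bundle prices. Linear prices, with one price per good, come within $1/n$ of it. Every market has an $e^{-\gamma}$-CE in linear prices (Theorem 1), and a simple bidding procedure learns one up to any desired additional error (Theorem 2). Each buyer's guarantee depends only on its own valuation.

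The experiments in [1] obtain linear prices by first fixing the welfare-maximizing allocation. In markets with no linear-price CE, they report a loss that further sampling does not reduce. We determine the worst case of this approach, even with the best possible prices (Theorems 6 and 7). It is $1/2$ for submodular buyers, and it jumps to the trivial bound of $1$ for every $\gamma<1$.

**Related Work.** Exact CE always exist in personalized bundle prices [3], but finding one can take exponential communication [15]. Under gross substitutes, CE exist in linear prices [11] and can be computed from polynomially many exact value queries [16]. That class is not closed under taking expectations.

For submodular buyers, the best per-buyer guarantee we know of is $1/2$. It follows by halving the prices in a conditional equilibrium [10] or an endowed equilibrium [2]. Our guarantees are a form of the biased equilibria that Roughgarden, Talgam-Cohen, and Vondrák [17] introduced for valuations close to certain subclasses of gross substitutes. Daskalakis and Syrgkanis [5] obtain a similar inequality, with factor $1-1/e$, for coverage valuations. Theirs holds on average over repeated auctions, whereas ours holds at a single outcome.

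Duguet, Harks, Schmidt, and Schwarz [6] minimize the *sum* of the buyers' losses under linear prices. For monotone valuations they show that the optimum is the additive integrality gap of the configuration LP, which is bounded for submodular buyers in [7, 19], and that a welfare-maximizing allocation attains it. A bound on the sum can leave an individual buyer with a loss near $1$. Section 4 shows that welfare maximization can be far from optimal for the maximum loss.

We borrow three tools from submodular optimization. The potential in Lemma 1 is due to Filmus and Ward [9], and the weighting for $\gamma<1$ appears in Zhang et al. [18]. What is new is its use, buyer by buyer, to produce equilibrium prices. Lemma 3 adapts the measured continuous greedy algorithm of Feldman, Naor, and Schwartz [8] so that it also outputs a certificate. Our hard instances are an explicit variant of those of Mirrokni, Schapira, and Vondrák [14], whose welfare lower bound essentially gives the case $\gamma=1$ of Theorem 4. Harshaw et al. [12] prove a related bound for weakly submodular maximization under a cardinality constraint.

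## 2 Model

We write $[k]=\{1,\dots,k\}$, $S+j=S\cup\{j\}$, $S-j=S\setminus\{j\}$, and $H_m=\sum_{l=1}^m 1/l$.

A *market* has goods $G=[m]$, buyers $N=[n]$, and valuations $v_i:2^G\to[0,1]$. Valuations are monotone, with $v_i(\emptyset)=0$. For the range $[0,c]$ used in [1], multiply all losses by $c$.

An *allocation* is a tuple $(S_1,\dots,S_n)$ of disjoint bundles, and it is a *partition* if it assigns every good. Its *welfare* is $\sum_i v_i(S_i)$, and $w^*$ denotes the maximum welfare. A *pricing* consists of functions $P_i:2^G\to\mathbb R_+$. It is *linear* if there is a vector $p\in\mathbb R_+^m$ with $P_i(S)=p(S)=\sum_{j\in S}p_j$ for all $i$ and $S$.

**Definition 1 (Approximate Competitive Equilibrium).** Let $\alpha\in[0,1]$. An allocation and a pricing form an *$(\alpha,\varepsilon)$-CE* if:

- (UM) $\;v_i(S_i)-P_i(S_i)+\varepsilon\ \ge\ \alpha\, v_i(T)-P_i(T)$ for all $i\in N$ and $T\subseteq G$;
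- (RM) $\;\sum_i P_i(S_i)\ge\sum_i P_i(T_i)$ for every allocation $(T_1,\dots,T_n)$.

An *$\varepsilon$-CE*, as defined in [1], is a $(1,\varepsilon)$-CE.

Since values are at most $1$, an $(\alpha,\varepsilon)$-CE is a $(1-\alpha+\varepsilon)$-CE. A partition with linear prices always satisfies RM. Summing UM against a welfare-maximizing allocation and applying RM gives the approximate first welfare theorem:

$$\sum_i v_i(S_i)\ \ge\ \alpha w^*-n\varepsilon. \tag{1}$$

**Definition 2 (Weak Submodularity [4]).** For $\gamma\in[0,1]$, a valuation $v$ is *$\gamma$-weakly submodular*, or has *submodularity ratio* at least $\gamma$, if for all bundles $R$ and $T$,

$$\sum_{j\in T}\big(v(R+j)-v(R)\big)\ \ge\ \gamma\big(v(R\cup T)-v(R)\big). \tag{2}$$

A *$\gamma$-market* is one in which every valuation has this property.

We will price a good by its owner's marginal value for it, averaged over random parts of the owner's bundle. For $z\in[0,1]$, let $S^z$ contain each good of $S$ independently with probability $z$.

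**Definition 3 (Bids).** Let $v_i$ be $\gamma_i$-weakly submodular. When buyer $i$ holds $S$, its *bid* for good $j\in G$ and its *potential* are

$$b_i(j,S)=\int_0^1 e^{\gamma_i(z-1)}\,\mathbf E\big[v_i(S^z+j)-v_i(S^z-j)\big]\,dz,\qquad \Phi_i(S)=\int_0^1 \frac{e^{\gamma_i(z-1)}}{z}\,\mathbf E\big[v_i(S^z)\big]\,dz .$$

**Lemma 1 (Properties of Bids, after [9, 18]).** *For all bundles $S,T$ and goods $j$:*

1. $0\le\Phi_i(S)\le H_m$ *and* $b_i(j,S)=\Phi_i(S+j)-\Phi_i(S-j)\ge0$.
2. $\sum_{j\in T}b_i(j,S)-\sum_{j\in S}b_i(j,S)\ \ge\ (1-e^{-\gamma_i})\,v_i(T)-v_i(S)$.

*Proof.* Drop the index $i$. Let $f(z)=\mathbf E[v(S^z)]$ and $d_j(z)=\mathbf E[v(S^z+j)-v(S^z-j)]\ge0$.

We have $f(z)\le\Pr(S^z\ne\emptyset)\le1-(1-z)^m$ and $\int_0^1 (1-(1-z)^m)/z\,dz=H_m$. Conditioning on whether $j$ is retained gives $\mathbf E[v((S+j)^z)]-\mathbf E[v((S-j)^z)]=z\,d_j(z)$. This proves part 1.

The expectation $f$ is multilinear in the retention probabilities of the goods, so $f'(z)=\sum_{j\in S}d_j(z)$. By monotonicity and (2), applied with $R=S^z$,

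$$\sum_{j\in T}d_j(z)\ \ge\ \sum_{j\in T}\mathbf E\big[v(S^z+j)-v(S^z)\big]\ \ge\ \gamma\big(v(T)-f(z)\big).$$

The left side of part 2 is therefore at least

$$\int_0^1 e^{\gamma(z-1)}\big(\gamma v(T)-\gamma f(z)-f'(z)\big)\,dz=(1-e^{-\gamma})v(T)-\Big[e^{\gamma(z-1)}f(z)\Big]_0^1 .$$

Finally, $f(0)=0$ and $f(1)=v(S)$. ∎

**Theorem 1 (Existence in Linear Prices).** *Suppose each $v_i$ is $\gamma_i$-weakly submodular. There are a partition $(S_1,\dots,S_n)$ and prices $p\in\mathbb R^m_+$ such that*

$$v_i(S_i)-p(S_i)\ \ge\ (1-e^{-\gamma_i})\,v_i(T)-p(T)\qquad\text{for all } i\in N,\ T\subseteq G .$$

*In particular, every $\gamma$-market has an $e^{-\gamma}$-CE in linear prices.*

*Proof.* Choose a partition that maximizes $\sum_i\Phi_i(S_i)$. Let $o(j)$ be the owner of good $j$, and set $p_j=b_{o(j)}(j,S_{o(j)})$.

By part 1 of Lemma 1, moving $j$ to another buyer $i$ changes the total potential by $b_i(j,S_i)-p_j$. Hence $p_j\ge b_i(j,S_i)$ for all $i$ and $j$, with equality when $j\in S_i$. It follows that

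$$p(T)-p(S_i)\ \ge\ \sum_{j\in T}b_i(j,S_i)-\sum_{j\in S_i}b_i(j,S_i),$$

and part 2 of Lemma 1 completes the proof. ∎

At this outcome every good is sold and no buyer has negative utility. A submodular buyer loses at most $v_i(G)/e$, whatever complements the other buyers have.

## 3 Learning Methodology

We use the noise model of [1]. A *conditional market* has values $v_i(S,x)\in[0,1]$ that depend on a condition $x$ drawn from a distribution $\mathcal D$. Its *expected market* has valuations $v_i(S)=\mathbf E_{x\sim\mathcal D}[v_i(S,x)]$. A *query* names a pair $(i,S)$ and returns $v_i(S,x)$ for a fresh draw of $x$.

The goal is an approximate CE of the expected market, which we assume is a $\gamma$-market for a known $\gamma$. The conditional values need not be monotone or weakly submodular.

Our algorithms use queries only to form *estimates* of quantities $\mathbf E[\omega\,(v_i(R)-v_i(R'))]$. Here $\omega\in[0,1]$ is a random weight and $R,R'$ are random bundles, all sampled by the learner. Values and expected marginal values have this form. So do bids: draw $z$ uniformly from $[0,1]$ and set $\omega=e^{\gamma(z-1)}$.

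**Lemma 2 (Finite-Sample Bounds).** *Suppose an algorithm adaptively requests at most $E$ estimates. With $2\lceil 2\tau^{-2}\ln(2E/\delta)\rceil$ queries per estimate, all of them are accurate to within $\tau$ with probability at least $1-\delta$.* (Proof in the Appendix.)

We analyze each algorithm on the event that all its estimates are accurate. An algorithm that exceeds its stated number of estimates is halted, so the query bounds hold on every run.

### 3.1 Bidding Algorithm

The proof of Theorem 1 uses only that no transfer of a single good raises the potential. Algorithm 1 makes such transfers until none is clearly profitable.

> **Algorithm 1 (Bidding).** *Input:* $\gamma$, and $\eta,\delta\in(0,1)$. Estimates have accuracy $\tau=\eta/(4m)$.
>
> 1. Start from any partition, and let $o(j)$ denote the current owner of $j$. Form an estimate $\hat b_{ij}$ of every bid $b_i(j,S_i)$.
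> 2. While some $i$ and $j$ satisfy $\hat b_{ij}>\hat b_{o(j)j}+3\tau$, move $j$ to $i$ and re-estimate all bids of the two buyers involved.
> 3. Return the partition and the prices $p_j=\max\{0,\hat b_{o(j)j}\}$.

**Theorem 2 (Bidding Algorithm Guarantees).** *With probability at least $1-\delta$, Algorithm 1 returns a $(1-e^{-\gamma},\eta)$-CE in linear prices, and hence an $(e^{-\gamma}+\eta)$-CE. It makes $\tilde O(nm^4/\eta^3)$ queries, where $\tilde O$ hides logarithms of $n$, $m$, $1/\eta$, and $1/\delta$.*

*Proof.* Each move raises $\sum_i\Phi_i(S_i)$ by more than $\tau$, and this sum lies in $[0,nH_m]$. So there are at most $nH_m/\tau$ moves and at most $E=nm+8nm^2H_m/\eta$ estimates. Lemma 2 gives the query bound.

At termination, $p_j\le b_i(j,S_i)+\tau$ for $j\in S_i$, since bids are nonnegative. The stopping rule gives $p_j\ge b_i(j,S_i)-4\tau$ for $j\notin S_i$. Therefore

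$$p(T)-p(S_i)=p(T\setminus S_i)-p(S_i\setminus T)\ \ge\ \sum_{j\in T}b_i(j,S_i)-\sum_{j\in S_i}b_i(j,S_i)-4m\tau .$$

UM follows from part 2 of Lemma 1, and RM holds because every good is sold. ∎

### 3.2 Coalition Algorithm

When there are few buyers, bundle prices allow a smaller loss. For $k\ge1$, let $\rho_k=(1-1/k)^{\max\{1,\gamma k\}}$. This sequence is nondecreasing: $\rho_1=0$, and for $k\ge2$ it is the minimum of the nondecreasing sequences $1-1/k$ and $(1-1/k)^{\gamma k}$.

A good approximation to welfare is not enough to construct prices, for two reasons. The learner must price bundles it has never queried, so it needs explicit upper bounds on their values. Also, RM must hold against reallocations within any small group of buyers, however well the rest of the market is served. The following lemma supplies the upper bounds, and we apply it to every group.

**Lemma 3 (Certified Reallocation).** *Let $\eta\in(0,1)$ and $\tau=\eta/(48nm)$. Let $K$ be a set of $k\ge1$ buyers, and let $U\subseteq G$. From $O(n^2m^2/\eta)$ estimates of accuracy $\tau$, one can compute a partition $(S'_i)_{i\in K}$ of $U$ and explicit functions $u_i$, with $u_i\ge v_i$ on subsets of $U$, such that*

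$$(1-\rho_k)\sum_{i\in K}u_i(T_i)\ \le\ \sum_{i\in K}v_i(S_i')+\frac\eta4$$

*for all disjoint bundles $T_i\subseteq U$.* (Proof in the Appendix.)

> **Algorithm 2 (Coalitions).** *Input:* $\gamma$, and $\eta,\delta\in(0,1)$. Estimates have accuracy $\tau=\eta/(48nm)$.
>
> 1. Start from any partition. Write $S_K=\bigcup_{i\in K}S_i$.
> 2. Form an estimate $\hat v_i(S_i)$ for every buyer.
> 3. For each nonempty $K\subseteq N$, apply Lemma 3 with $U=S_K$ to obtain bundles $S'_i$ and bounds $u_i^K$, and form estimates $\hat v_i(S'_i)$. If $\sum_{i\in K}\hat v_i(S_i')>\sum_{i\in K}\hat v_i(S_i)+\eta/4$, adopt the new bundles and go to step 2.
> 4. Return the partition and the prices
> $$P_i(S_i)=\hat v_i(S_i)+\tfrac34\eta,\qquad P_i(T)=(1-\rho_n)\min_{K\ni i,\ T\subseteq S_K}u_i^K(T)\quad\text{for } T\ne S_i .$$

The minimum in step 4 is well defined because $K=N$ always qualifies.

**Theorem 3 (Coalition Algorithm Guarantees).** *With probability at least $1-\delta$, Algorithm 2 returns a $(1-\rho_n,\eta)$-CE, and hence a $(\rho_n+\eta)$-CE. It makes $2^n\operatorname{poly}(n,m,1/\eta,\log(1/\delta))$ queries.*

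*Proof.* Each adoption raises welfare by more than $\eta/4-2n\tau\ge\eta/8$, so there are at most $8n/\eta$ adoptions. Lemmas 2 and 3 give the query bound.

All prices are nonnegative, and $v_i(S_i)-P_i(S_i)\ge-\tau-3\eta/4\ge-\eta$. For $T\neq S_i$ we have $(1-\rho_n)v_i(T)-P_i(T)\le0$. This proves UM, the case $T=S_i$ being trivial.

For RM, take any other allocation $(T_1,\dots,T_n)$ and let $K=\{i:T_i\ne S_i\}$. Buyers outside $K$ keep their bundles and the $S_i$ partition $G$, so $T_i\subseteq S_K$ for every $i\in K$. Using $\rho_{|K|}\le\rho_n$, Lemma 3, and the fact that $K$ was not adopted in the final pass,

$$\sum_{i\in K}P_i(T_i)\le(1-\rho_{|K|})\sum_{i\in K}u^K_i(T_i)\le\sum_{i\in K}v_i(S'_i)+\frac\eta4\le\sum_{i\in K}\hat v_i(S_i)+\frac\eta2+n\tau\le\sum_{i\in K}P_i(S_i).$$

The remaining buyers pay the same amount in both allocations. ∎

### 3.3 Lower Bound

We first show how to turn submodular examples into weakly submodular ones.

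**Lemma 4 (Adding Complements).** *Let $u:2^G\to[0,1]$ be a submodular valuation and let $\gamma\in(0,1]$. Then $v=1-(1-u)^\gamma$ is a $\gamma$-weakly submodular valuation.*

*Proof.* Clearly $v$ is monotone and $v(\emptyset)=0$. Fix $R$ and $T$, and let $h=1-u(R)$. If $h=0$, both sides of (2) vanish.

Otherwise, the function $\psi(s)=h^\gamma-(h-s)^\gamma$ is convex on $[0,h]$. It lies between its tangent at $0$ and its chord, so $\gamma h^{\gamma-1}s\le\psi(s)\le h^{\gamma-1}s$. For $R'\supseteq R$ we have $v(R')-v(R)=\psi(u(R')-u(R))$. Hence

$$\sum_{j\in T}\big(v(R+j)-v(R)\big)\ge\gamma h^{\gamma-1}\sum_{j\in T}\big(u(R+j)-u(R)\big)\ge\gamma h^{\gamma-1}\big(u(R\cup T)-u(R)\big)\ge\gamma\big(v(R\cup T)-v(R)\big).\ ∎$$

**Theorem 4 (Query Lower Bound).** *Let $n\ge2$, $m=nk$, and $0<\eta\le\rho_n$. Put $\theta=(\eta/2)^{1/\max\{\gamma,1/n\}}$. For every randomized algorithm making at most $Q$ queries, there is a $\gamma$-market on which it returns a $(\rho_n-\eta)$-CE with probability at most $(Q+n)e^{-2\theta^2k}$.*

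*This holds even if queries are noiseless, arbitrary pricings are allowed, and the market is promised to have an exact CE in linear prices.*

*Proof.* Replacing $\gamma$ by $\max\{\gamma,1/n\}$ can only shrink the class of markets, and it leaves $\rho_n$ unchanged. So assume $\gamma n\ge1$. Then $\theta^\gamma=\eta/2$ and $\theta<1/2$.

*The valuations.* On $[0,1]\times[0,n-1]$, define

$$g(r,s)=\begin{cases}\left(\dfrac{r+s}{n}\right)^{n} & \text{if } r+\theta\ge\dfrac{r+s}{n},\\[3mm] (r+\theta)\left(\dfrac{s-\theta}{n-1}\right)^{n-1} & \text{otherwise.}\end{cases}$$

In the first region, both partial derivatives equal $(\frac{r+s}{n})^{n-1}$. In the second region, $\frac{s-\theta}{n-1}>r+\theta>0$, and the partial derivatives are $(\frac{s-\theta}{n-1})^{n-1}$ and $(r+\theta)(\frac{s-\theta}{n-1})^{n-2}$. On the dividing line, $r+\theta=\frac{r+s}n=\frac{s-\theta}{n-1}$, so the values and the derivatives agree. Thus both partial derivatives of $g$ are continuous, nonnegative, and nondecreasing in each argument.

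Let $(A_1,\dots,A_n)$ be a uniformly random partition of $G$ into bundles of size $k$, and set

$$g_i(S)=g\left(\frac{|A_i\setminus S|}{k},\ \frac{|G\setminus(A_i\cup S)|}{k}\right),\qquad v_i(S)=1-\max\{g_i(S),\theta\}^\gamma .$$

We have $g_i(\emptyset)=1$ and $g_i(G)=0$. The properties of the derivatives make $1-g_i$ monotone and submodular, and so is its truncation $\min\{1-g_i,1-\theta\}$. By Lemma 4, the $v_i$ form a $\gamma$-market.

Since $\theta<(n-1)/n$, we have $g_i(A_i)=g(0,n-1)\le\theta$. Thus $A_i$ gives buyer $i$ its maximum value, $1-\eta/2$. The hidden partition with zero prices is an exact CE, and $w^*=n(1-\eta/2)$.

*What queries reveal.* Call a pair $(i,S)$ *typical* if $|S\cap A_i|/k\le|S|/m+\theta$. This is exactly the first case in the definition of $g$, so for typical pairs

$$v_i(S)=1-\max\{(1-|S|/m)^n,\theta\}^\gamma. \tag{3}$$

By Hoeffding's inequality for sampling without replacement [13], a fixed pair is atypical with probability at most $e^{-2\theta^2k}$.

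Fix the algorithm's random bits, and run it for up to $Q$ queries with every answer given by (3). Its queries and its output $(S_1,\dots,S_n)$, if any, do not depend on the hidden partition. Except with probability $(Q+n)e^{-2\theta^2k}$, all queried pairs and all pairs $(i,S_i)$ are typical. In that event the run on the true market is identical, and

$$\sum_i v_i(S_i)\ \le\ \sum_i\Big(1-(1-|S_i|/m)^{\gamma n}\Big)\ \le\ n(1-\rho_n).$$

The last step is Jensen's inequality, using $\gamma n\ge1$ and $\sum_i|S_i|\le m$.

By (1), every $(\rho_n-\eta)$-CE has welfare at least $n(1-\rho_n+\eta/2)$, so the algorithm fails in this event. Averaging over the random bits and then fixing a hidden partition completes the proof. ∎

We can now answer the question posed in the introduction.

**Theorem 5 (Learnability Threshold).** *Fix $\gamma\in[0,1]$ and $\eta\in(0,1)$.*

1. *In every noisy $\gamma$-market, a $(\rho_n+\eta)$-CE can be learned with probability at least $1-\delta$ from a number of queries polynomial in $n$, $m$, and $\log(1/\delta)$.*
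2. *For each fixed $n\ge2$ with $\rho_n\ge\eta$, learning a $(\rho_n-\eta)$-CE with probability $2/3$ in every $\gamma$-market requires $2^{\Omega(m)}$ queries.*

*Proof.* Part 2 is Theorem 4, after adding worthless goods if $n$ does not divide $m$.

For part 1, we claim that $e^{-\gamma}\le\rho_n+1/n$. If $\gamma n\le1$, the right side equals $1$. Otherwise $n\ge2$ and $\rho_n=e^{-\gamma\lambda}$, where

$$1\le\lambda=-n\ln(1-1/n)=1+\frac1{2n}+\frac1{3n^2}+\dots\le1+\frac1n. \tag{4}$$

The claim follows because $s\mapsto e^{-\gamma s}$ is $1$-Lipschitz on $\mathbb R_+$.

If $n\ge2/\eta$, run Algorithm 1 with error $\eta/2$. Otherwise run Algorithm 2, whose factor $2^n$ is at most the constant $2^{2/\eta}$. ∎

## 4 Examples

We now evaluate the approach of fixing a welfare-maximizing allocation and then fitting linear prices to it. We grant it exact valuations and unlimited computation.

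### 4.1 Unit-demand Conditions

A valuation is *unit-demand* if a bundle is worth as much as its best good. A market of such buyers has an exact CE in linear prices [11], but an expectation of such markets can be as bad for this approach as any submodular market. Part 1 below is the standard argument behind [2, 10], which we include for comparison.

**Theorem 6 (Efficient Allocations with Submodular Buyers).**

1. *In a submodular market, every welfare-maximizing allocation forms a $\frac12$-CE with some linear prices.*
2. *For each $k\ge3$, there is a conditional market, unit-demand under every condition, whose expected market has the following properties. Its unique welfare-maximizing allocation forms an $\varepsilon$-CE with linear prices only if $\varepsilon\ge\frac{k-2}{2k+1}$. Another allocation forms a $\frac1k$-CE with zero prices.*

*Proof.* For part 1, let $q_j=v_i(S_i)-v_i(S_i-j)$ if $j\in S_i$, and let $q_j=0$ if $j$ is unallocated. Optimality gives $v_i(S_i+j)-v_i(S_i)\le q_j$ for all $i$ and $j$. Submodularity then gives $v_i(T)\le v_i(S_i)+q(T)$ and $q(S_i)\le v_i(S_i)$. Hence $v_i(T)-q(T)\le2v_i(S_i)-q(S_i)$. Unallocated goods are free, so RM holds, and the prices $q/2$ give a $(\frac12,0)$-CE.

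For part 2, take a $k\times k$ grid of goods and $k$ spare goods $s_1,\dots,s_k$. The condition $x$ is uniform on $[k]$. Under condition $x$, there are $k+2$ unit-demand buyers with the following nonzero values:

- *Row buyer* $i\in[k]$ values each of $s_i$ and the grid good $(i,x)$ at $1$.
- The *collector* values $s_x$ at $1$.
- The *outsider* values each good in row $x$ at $k/(k+1)$.

In expectation, row buyer $i$ has value $1$ if it holds $s_i$, and otherwise $1/k$ per good of row $i$. The collector has value $1/k$ per spare good. The outsider has value $1/(k+1)$ per row that its bundle meets.

Welfare is a sum of $k$ terms, where the $i$th depends only on who holds row $i$ and $s_i$. That term is $1+1/k$ if buyer $i$ holds the whole row and the collector holds $s_i$. In every other case it is at most $1+1/(k+1)$. So the optimum is unique and gives the outsider nothing.

Suppose linear prices $p$ make this allocation an $\varepsilon$-CE. The collector could buy nothing, so $\sum_i p(s_i)\le1+\varepsilon$. Row buyer $i$ could buy $s_i$ instead of its row, so row $i$ costs at most $p(s_i)+\varepsilon$. The grid therefore costs at most $1+(k+1)\varepsilon$. The outsider could buy any column, and summing over the columns gives

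$$k\varepsilon\ \ge\ \frac{k^2}{k+1}-1-(k+1)\varepsilon .$$

Since $k^2/(k+1)\ge k-1$, we obtain $(2k+1)\varepsilon\ge k-2$.

Now move one column to the outsider and set all prices to zero. Each row buyer loses $1/k$, and the other two buyers lose nothing. ∎

### 4.2 Synergies

The bound $e^{-\gamma}$ of Theorem 1 is continuous in $\gamma$. For welfare-maximizing allocations, any departure from $\gamma=1$ removes the guarantee entirely.

**Theorem 7 (Efficient Allocations with Complements).** *For all $\gamma,\eta\in(0,1)$, there is a $\gamma$-market whose unique welfare-maximizing allocation does not form a $(1-\eta)$-CE with any linear prices, while another allocation forms an $\eta$-CE with zero prices.*

*Proof.* Take $k=\lceil\ell^\gamma\rceil$ rows of $\ell$ goods each. Row buyer $i$ has value $1-(1-t/\ell)^\gamma$ for a bundle containing $t$ goods of row $i$. This valuation is $\gamma$-weakly submodular by Lemma 4. As before, a submodular outsider has value $1/(k+1)$ per row that its bundle meets.

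A row buyer that misses any good of its row gives up at least $\ell^{-\gamma}>1/(k+1)$. So the unique optimum gives each row to its row buyer.

In a linear-price $\varepsilon$-CE with this allocation and $\varepsilon\le1$, each row costs at most $2$, and so contains a good priced at most $2/\ell$. The outsider could buy these $k$ goods. Hence $\varepsilon\ge k/(k+1)-2k/\ell$, which tends to $1$ as $\ell\to\infty$.

Giving the outsider one good from each row, at zero prices, yields an $\ell^{-\gamma}$-CE. Taking $\ell$ large proves both claims. ∎

In both families, consider the pruning criterion of [1] with exact submarket welfare. Once the estimates are accurate enough, it discards every buyer–bundle pair outside the unique optimum. Every linear-price outcome with small loss uses a discarded pair.

Finally, linear prices cannot always match Theorem 3. Take a $k\times k$ grid and two buyers. One has value $1$ for bundles containing a row, the other has value $1$ for bundles containing a column, and all other values are zero. Here $\gamma=0$ and $\rho_2=1/2$. In any linear-price $\varepsilon$-CE with $\varepsilon\le1$, some buyer has value zero. Unsold goods are free by RM, so the grid costs at most $1+2\varepsilon\le3$. That buyer can obtain value $1$ for at most $3/k$, and so $\varepsilon\ge1-3/k$.

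## 5 Conclusion and Future Directions

We showed that polynomially many noisy value queries yield an approximate CE down to a loss of $(1-1/n)^{\max\{1,\gamma n\}}$, and no further. Linear prices achieve $e^{-\gamma}$, which is optimal as the number of buyers grows. They do so by assigning goods according to averaged marginal values, and no method that insists on a welfare-maximizing allocation can match this for $\gamma>0$.

Three questions remain open. We do not know the exact threshold for linear prices when $n$ is fixed and $\gamma>0$. We do not know whether the constant in Theorem 1 is optimal as a pure existence statement, since Theorem 4 limits only what can be found with few queries. And our lower bound does not cover markets that satisfy gross substitutes under every condition, where a smaller loss may be learnable.

## Appendix

### Theoretical Proofs

*Proof of Lemma 2.* Draw $(\omega,R,R')$, query $(i,R)$ and $(i,R')$, and multiply the difference of the answers by $\omega$. The result is unbiased and lies in $[-1,1]$. Conditional on the past, Hoeffding's inequality shows that the mean of $t$ fresh repetitions errs by more than $\tau$ with probability at most $2e^{-t\tau^2/2}$. For $t=\lceil2\tau^{-2}\ln(2E/\delta)\rceil$ this is at most $\delta/E$. A union bound completes the proof. ∎

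*Proof of Lemma 3.* First suppose $\gamma k\le1$, so that $1-\rho_k=1/k$. Let $u_i$ be the constant $\hat v_i(U)+\tau$, and give $U$ to the buyer $i^*$ with the largest constant. Then $u_i\ge v_i$ by monotonicity, and $\frac1k\sum_{i\in K}u_i\le v_{i^*}(U)+2\tau$, as required.

Now suppose $\gamma k>1$, so that $k\ge2$ and $1/\gamma<n$. Put

$$\lambda=-k\ln(1-1/k),\qquad L=\lceil32n(m+1)/\eta\rceil,\qquad\beta=1-e^{-\lambda/L}.$$

Then $\rho_k=e^{-\gamma\lambda}$, and $\lambda\le2$ as in (4).

*The procedure.* We maintain numbers $y_{ij}\in[0,1]$ for $i\in K$ and $j\in U$, initially zero. Let $R_i^t$ contain each good $j$ independently, with probability equal to the value of $y_{ij}$ after $t$ rounds. Define

$$F_i^t=\mathbf E[v_i(R_i^t)],\qquad d_{ij}^t=\mathbf E[v_i(R^t_i+j)-v_i(R^t_i)],\qquad F^t=\sum_{i\in K}F_i^t .$$

For $t=0,\dots,L-1$, form estimates $\hat F^t_i$ and $\hat d^t_{ij}$. For each good $j$, select a buyer $i_t(j)$ that maximizes $\hat d^t_{ij}$, and update $y_{i_t(j)j}$ so that $1-y_{i_t(j)j}$ is multiplied by $1-\beta$. After the last round, define

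$$u_i(T)=\min\Big\{1,\ \min_{0\le t<L}\Big[\hat F_i^t+\tau+\frac1\gamma\sum_{j\in T}\big(\hat d^t_{ij}+\tau\big)\Big]\Big\}.$$

Taking expectations in (2) and using monotonicity gives $v_i(T)\le F_i^t+\frac1\gamma\sum_{j\in T}d^t_{ij}$. Hence $u_i\ge v_i$.

*Progress.* Fix disjoint bundles $T_i\subseteq U$. Let $B=\sum_{i\in K}u_i(T_i)\in[0,n]$ and $D^t=\sum_{j\in U}d^t_{i_t(j)j}$. For every $i$ and $j$ we have $0\le\hat d^t_{ij}+\tau\le d^t_{i_t(j)j}+2\tau$. Therefore

$$B\ \le\ F^t+2n\tau+\frac{D^t+2m\tau}{\gamma}\ \le\ F^t+\frac{D^t}\gamma+4nm\tau .$$

Writing $B'=B-4nm\tau$, this says that $D^t\ge\gamma(B'-F^t)$.

We can generate $R_i^{t+1}$ from $R_i^t$ by adding each good $j$ with $i_t(j)=i$ independently with probability $\beta$. Each such good is the only one drawn with probability at least $\kappa=\beta(1-\beta)^m$. By monotonicity, all other outcomes contribute a nonnegative gain. Thus $F^{t+1}-F^t\ge\kappa D^t$, and so

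$$B'-F^{t+1}\le(1-\gamma\kappa)(B'-F^t).$$

Since $F^0=0$, we obtain $B'-F^L\le e^{-\gamma\kappa L}B$. The inequality $1-e^{-s}\ge se^{-s}$ gives

$$\kappa L\ \ge\ \lambda e^{-\lambda(m+1)/L}\ \ge\ \lambda-\frac{4(m+1)}{L}\ \ge\ \lambda-\frac{\eta}{8n}.$$

As $s\mapsto e^{-\gamma s}$ is decreasing and $1$-Lipschitz on $\mathbb R_+$, it follows that $e^{-\gamma\kappa L}\le\rho_k+\eta/(8n)$. Hence

$$(1-\rho_k)B\ \le\ F^L+4nm\tau+\eta/8. \tag{5}$$

*Rounding.* After $L$ rounds, every good $j\in U$ satisfies

$$\prod_{i\in K}(1-y_{ij})=(1-\beta)^L=(1-1/k)^k.$$

By the inequality of arithmetic and geometric means, $\sum_{i\in K}y_{ij}\le1$.

Now process the goods one at a time, with $R_i$ drawn according to the current $y$. The sum $\sum_{i\in K}\mathbf E[v_i(R_i)]$ is affine in $(y_{ij})_{i\in K}$, with nonnegative slopes $\mathbf E[v_i(R_i+j)-v_i(R_i-j)]$. Estimate these slopes, set $y_{ij}=1$ for a buyer with the largest estimate, and set $y_{ij}=0$ for the others. Because the old entries summed to at most $1$, the sum falls by at most $2\tau$.

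The result is a partition $(S'_i)_{i\in K}$ of $U$, independent of the bundles $T_i$, with $\sum_{i\in K}v_i(S_i')\ge F^L-2m\tau$. Combined with (5), the total error is at most $6nm\tau+\eta/8=\eta/4$. The procedure uses at most $(L+1)n(m+1)=O(n^2m^2/\eta)$ estimates. ∎
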